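\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbw}{\mathbf{w}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\mba}{\mathbf{a}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\mbg}{\mathbf{g}}
\newcommand{\mbe}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\begin{flushright}$\Box$\end{flushright}}

\begin{document}

\begin{frontmatter}

\title{The Exponential Cost of Layerwise Convexity in Rectifier Networks with Two Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sign constrained rectifier networks (SCRNs) with two hidden layers can separate any two disjoint finite pattern sets, but it has not been known whether they do so as efficiently as unconstrained networks. This paper shows that they do not. We give two pattern sets in $[0,1]^{2n}$, at inverse polynomial distance from each other, that are separated by an unconstrained two-hidden-layer network of polynomial size. Every two-hidden-layer SCRN whose widths and output bias are at most $n^{\sqrt n/200}$ has hinge loss $1-o(1)$ on these sets, whatever its weights are, and so does essentially no better than the zero function. A matching construction shows that $n^{\Theta(\sqrt n)}$ is the right order. We also prove that the gap disappears when the inputs lie on a sphere: there, at every fixed depth, SCRNs simulate unconstrained networks of the same depth with polynomial overhead.
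\end{abstract}

\end{frontmatter}

\section{Introduction}

An, Boussaid, Bennamoun and Sohel \cite{an2017} studied rectifier networks in which all weights after the first hidden layer are non-positive. In such a sign constrained rectifier network (SCRN), the input of each second layer node is a concave function of the pattern. This gives the classifier a geometric meaning, and it provides convex surrogates for training by majorization-minimization (MM). They proved that two hidden layers still suffice to separate any disjoint finite pattern sets.

Their construction, however, may use a node for every pattern. To decide whether SCRNs can replace ordinary networks, one needs to know whether a problem that is solved by a small ordinary network is also solved by a small SCRN of the same depth. The usual lower bound methods do not settle this. Arguments for convex networks do not apply, because the output of a two-hidden-layer SCRN need not be convex or concave. The known hard functions for one hidden layer do not help either. An oscillating function of $\|\mbx\|$, for example, is easy for an SCRN, since $-\|\mbx\|^2$ is concave.

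In this paper, we answer the question. The answer is negative in general and positive for normalised inputs. The hard patterns are alternating bands between the level sets of the saddle $\|\mby\|^2-\|\mbz\|^2$.

\vskip 2mm
{\bf Main Contributions}:
\begin{itemize}
\item {\bf A tight exponential gap between constrained and unconstrained networks of the same depth} (Sec.~2--4). The saddle patterns are separated by an unconstrained two-hidden-layer network with $O(n^5)$ nodes. For a two-hidden-layer SCRN, a width or an output bias of $n^{\Omega(\sqrt n)}$ is needed to bring the hinge loss noticeably below that of the zero function (Theorem~\ref{main}). No bound on the weights is assumed. Conversely, $n^{O(\sqrt n)}$ suffices for zero loss (Theorem~\ref{upper}). For networks with bounded weights, the lower bound survives when the output weights have arbitrary signs and each second layer node has up to $n/4$ weights of the wrong sign (Theorem~\ref{relaxed}).
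\item {\bf Polynomial equivalence for normalised inputs} (Sec.~5). On a sphere, every rectifier network of fixed depth is approximated by an SCRN of the same depth, at a cost polynomial in its size, its weights and the inverse accuracy. On a ball, one more hidden layer suffices (Theorem~\ref{sphere}).
\end{itemize}

{\bf Related Works}: Universal classification with two hidden layers was shown in \cite{an2015} without sign constraints and in \cite{an2017} with them. Brunck et al.\ \cite{brunck} recently proved that two unconstrained hidden layers represent every continuous piecewise linear function. For monotone networks and input convex networks \cite{amos}, there are lower bounds on depth \cite{bakaev} and exponential lower bounds on size \cite{mikulincer,hertrichloho}; see also \cite{stargalla,black}. Those models compute only monotone or convex functions, whereas two-hidden-layer SCRNs are universal.

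The closest works are those of Eldan and Shamir \cite{eldan} and Daniely \cite{daniely}, from which we take the idea of an oscillating function of a quadratic form. Their lower bounds are against one hidden layer, and ours is against a class of networks with two. Telgarsky \cite{telgarsky} and Safran \cite{safran} separate unconstrained networks of different depths, while Vardi and Shamir \cite{vardi} identify barriers to depth separations under regularity assumptions on the target and the distribution. We are not aware of an earlier superpolynomial lower bound against a universal class of two-hidden-layer rectifier networks in the regime considered here: the distribution is uniform on a cube, and the target has a polynomial Lipschitz constant and is approximated by a network of polynomial size.

The new ingredient is a bound on oscillatory integrals whose phase is a convex single-hidden-layer network. Its proof combines integration by parts, as in van der Corput's lemma \cite{stein}, with the reduction of an integral over a polytope to integrals over its facets, as used by Barvinok \cite{barvinok} and Lasserre \cite{lasserre}. Passing from small correlations to a size bound is the discriminator method of \cite{hajnal}. Section 5 uses the classical fact that subtracting a large quadratic makes a smooth function concave (see, e.g., \cite{yuille}).

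{\bf Notations.} Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $\ii=\sqrt{-1}$, and $\relu(t)\triangleq\max(0,t)$ acts elementwise. We write $W\preceq 0$ when no entry of $W$ is positive. Volumes and integrals on an $m$-dimensional polytope are $m$-dimensional. Throughout Sections 2--4, $n$ is larger than a suitable absolute constant and
\begin{equation}
\omega_0\triangleq 16n^4,\qquad h\triangleq\lfloor\sqrt n/32\rfloor,\qquad \eta\triangleq n^{-h}.
\end{equation}

{\bf Organization.} Section 2 defines the networks and the pattern sets. Section 3 proves the integral estimate for a single hidden layer. Section 4 applies it to two hidden layers and gives the matching construction. Section 5 treats normalised inputs and the consequences for training. Section 6 concludes.

\section{Sign Constrained Networks and Saddle Pattern Sets}

A rectifier network with $L$ hidden layers and a scalar output is given by
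\begin{equation}
\mbv_0=\mbx,\qquad \mbv_k=\relu(W_k^T\mbv_{k-1}+\mbb_k)\in\R^{l_k}\quad(1\le k\le L),\qquad f(\mbx)=\mba^T\mbv_L+c.
\label{net}
\end{equation}
We call $l_1,\dots,l_L$ its widths and $c$ its output bias. It is an SCRN if $W_2,\dots,W_L\preceq0$ and $\mba\preceq0$. For $L=1,2$, these are the models of \cite{an2017}. When $L=2$, the output weights can be absorbed into the second layer, so that
\begin{equation}
f(\mbx)=c-\sum_{j=1}^{l_2}\relu(u_j(\mbx)),
\label{scrn}
\end{equation}
where each $u_j$ is a constant plus a non-positive combination of the $l_1$ first layer outputs. In particular, $u_j$ is concave.

Let $\Omega=[0,1]^{2n}$, write $\mbx=(\mby,\mbz)$ with $\mby,\mbz\in[0,1]^n$, and define
\begin{equation}
S(\mbx)\triangleq\|\mby\|^2-\|\mbz\|^2,\qquad
\X_{\pm}\triangleq\{\mbx\in\Omega:\ \pm\cos(\omega_0S(\mbx))\ge 1/2\}.
\end{equation}
Since $\|\nabla S\|\le2\sqrt{2n}$, the distance between $\X_+$ and $\X_-$ is at least $\pi/(6\omega_0\sqrt{2n})\ge n^{-5}$. Let $\X=\X_+\cup\X_-$, and let the label $Y(\mbx)$ be $\pm1$ on $\X_\pm$ and $0$ elsewhere. The hinge loss under the uniform distribution on the patterns is
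\begin{equation}
H(f)\triangleq\frac1{\vol(\X)}\int_{\X}\max\{0,1-Y(\mbx)f(\mbx)\}\,d\mbx .
\end{equation}
The zero function has $H=1$. The next Lemma shows that the problem is easy without sign constraints.

\begin{lem}\label{easy}
There is an unconstrained two-hidden-layer network $f$ with $O(n^5)$ nodes and parameters bounded by a polynomial in $n$ such that $Yf\ge1$ on $\X$. In particular, $H(f)=0$.
\end{lem}

\pf Let $q$ be the piecewise linear interpolant of $t^2$ on $[0,1]$ with $n^3$ equal pieces, so that $0\le q(t)-t^2\le 1/(4n^6)$. The function $\tilde S=\sum_j q(y_j)-\sum_j q(z_j)$ is a linear combination of $2n^4$ first layer outputs. It takes values in $[-n,n]$ and satisfies $\omega_0|\tilde S-S|\le4/n$. The second layer applies to $\tilde S$ the piecewise linear interpolant of $4\cos(\omega_0s)$ on $[-n,n]$ with spacing $1/\omega_0$. This uses $O(n^5)$ nodes and adds an error of at most $1/2$. Hence $|f-4\cos(\omega_0S)|\le1/2+16/n\le1$, and $Yf\ge1$ on $\X$.
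\epf

\section{Oscillatory Integrals of Networks with Single Hidden Layers}

In this section, we show that a concave or convex single-hidden-layer network cannot follow the oscillation of the saddle. Sections 3.1 and 3.2 consider a convex phase on $\R^n$,
\begin{equation}
\psi(\mby)=\omega\|\mby\|^2+\ell_0(\mby)+\sum_{j=1}^N\alpha_j\relu(\ell_j(\mby)),\qquad \alpha_j\ge0,\quad \omega\ge\omega_0,
\label{phase}
\end{equation}
where $\ell_0,\dots,\ell_N$ are arbitrary affine functions. We put $J\triangleq N+n$ and, for a polytope $P$,
\begin{equation}
I(P)\triangleq\int_Pe^{\ii\psi(\mby)}\,d\mby .
\end{equation}

\subsection{Reduction to Facets}

One integration by parts gains only a polynomial factor, so it has to be repeated many times. The difficulty is that it produces an amplitude which jumps across every hyperplane $\ell_j=0$. If we integrate along rays from the minimiser of $\psi$, the signs of the $\alpha_j$ make this amplitude an average of indicators of polytopes. The resulting integrals then have the same form as the original one.

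\begin{lem}\label{step}
Let $P\subset[0,1]^n$ be a polytope of dimension $m\ge1$, let $\mby_0$ minimise $\psi$ on $P$, and let $\tau>0$. Then
\begin{equation}
|I(P)|\le\Big(\frac{\pi}{2\tau\omega}\Big)^{m/2}+\tau\sup_Q\Big\{m|I(Q)|+\sum_{F}d_F|I(F)|\Big\}.
\label{stepbound}
\end{equation}
Here $Q$ ranges over the $m$-dimensional polytopes that contain $\mby_0$ and are obtained from $P$ by adding at most $2J+1$ linear inequalities, $F$ ranges over the facets of $Q$, and $d_F$ is the distance from $\mby_0$ to the affine hull of $F$. Furthermore,
\begin{equation}
0\le d_F\le\sqrt n,\qquad\sum_Fd_F\vol(F)=m\,\vol(Q).
\label{cone}
\end{equation}
\end{lem}

\pf Absorbing $\ell_0$ into the $n$ terms $\omega y_j^2$, we write $\psi(\mby)=\sum_{j=1}^J\phi_j(\mbw_j^T\mby)$ with convex functions $\phi_j:\R\to\R$. By the optimality condition and the sum rule for subgradients \cite[Theorems 27.4, 23.8 and 23.9]{rockafellar}, there are $g_j\in\partial\phi_j(\mbw_j^T\mby_0)$ such that $\mbg=\sum_jg_j\mbw_j$ satisfies $\mbg^T(\mby-\mby_0)\ge0$ for all $\mby\in P$. With $\phi_j'$ denoting the right derivative, define
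\begin{equation}
r_j(s)\triangleq s\big(\phi_j'(\mbw_j^T\mby_0+s)-g_j\big),\qquad
\rho(\mby)\triangleq\mbg^T(\mby-\mby_0)+\sum_{j=1}^Jr_j\big(\mbw_j^T(\mby-\mby_0)\big).
\end{equation}
By convexity, $r_j$ is non-increasing for $s\le0$ and non-decreasing for $s\ge0$. It is continuous at $0$ with $r_j(0)=0$. For the $n$ quadratic terms, $r_j(s)=2\omega s^2$. Therefore
\begin{equation}
\rho(\mby)\ge2\omega\|\mby-\mby_0\|^2,\quad\forall\,\mby\in P.
\label{growth}
\end{equation}
Moreover, $\rho(\mby)=\sum_j\phi_j'(\mbw_j^T\mby)\,\mbw_j^T(\mby-\mby_0)$ is the derivative of $\psi$ at $\mby$ in the direction $\mby-\mby_0$, for almost every $\mby\in P$. Indeed, either $\mbw_j^T\mby$ is constant on $P$ and the $j^{th}$ term contributes zero, or the kink of $\phi_j$ affects only a null subset of $P$.

Let $Q$ be as in the statement. Apply the divergence theorem, within the affine hull of $P$, to the Lipschitz field $(\mby-\mby_0)e^{\ii\psi(\mby)}$. Since $\mby_0\in Q$, the outward normal component of $\mby-\mby_0$ on $F$ equals $d_F$, and we get
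\begin{equation}
mI(Q)+\ii\int_Q\rho\,e^{\ii\psi}=\sum_Fd_FI(F).
\label{div}
\end{equation}
The same theorem for the field $\mby-\mby_0$ gives the identity in Eq.~(\ref{cone}). The bound $d_F\le\sqrt n$ holds because $Q\subset[0,1]^n$.

Next, let $\xi_0,\dots,\xi_J$ be independent exponential random variables with mean $1$. For $t>0$, define
\begin{equation}
Q_t\triangleq\big\{\mby\in P:\ t\,\mbg^T(\mby-\mby_0)\le\xi_0,\ \ t\,r_j(\mbw_j^T(\mby-\mby_0))\le\xi_j\ \ (1\le j\le J)\big\}.
\end{equation}
All the left-hand sides are non-negative, so $\Pr(\mby\in Q_t)=e^{-t\rho(\mby)}$ for $\mby\in P$. Almost surely, each set $\{s:t\,r_j(s)\le\xi_j\}$ is an interval with $0$ in its interior. Thus the closure of $Q_t$ is one of the polytopes $Q$ in the statement, and it differs from $Q_t$ by a null set. From $1=e^{-\tau\rho}+\int_0^\tau\rho e^{-t\rho}dt$ and Fubini's theorem, it follows that
\begin{equation}
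I(P)=\int_Pe^{-\tau\rho}e^{\ii\psi}+\int_0^\tau\mathbb{E}\Big[\int_{Q_t}\rho\,e^{\ii\psi}\Big]dt.
\end{equation}
By Eq.~(\ref{growth}), the modulus of the first term is at most the Gaussian integral $(\pi/(2\tau\omega))^{m/2}$. Bounding the inner integral of the second term by Eq.~(\ref{div}) gives Eq.~(\ref{stepbound}).
\epf

\subsection{Iterating the Reduction}

By Eq.~(\ref{cone}), passing to the facets multiplies the total volume by $m$, however many facets there are. Their number affects only the Gaussian term, which is exponentially small. This leads to the following estimate, which does not depend on the magnitudes of the coefficients in Eq.~(\ref{phase}).

\begin{lem}\label{iterate}
Let $K\triangleq2n+h(2J+1)$, and let $P$ be the intersection of $[0,1]^n$ with an affine subspace. If $\dim P\ge n/2+h$, then
\begin{equation}
|I(P)|\le\omega^{-h/4}\,\vol(P)+K^h\omega^{-n/16}.
\end{equation}
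\end{lem}

\pf We prove the following for $k=0,1,\dots,h$. If a polytope $P\subset[0,1]^n$ has dimension $m\ge n/2+k$ and is cut out of its affine hull by at most $K-k(2J+1)$ inequalities, then
\begin{equation}
|I(P)|\le\omega^{-k/4}\,\vol(P)+K^k\omega^{-n/16}.
\label{induct}
\end{equation}
The case $k=0$ is trivial, and the case $k=h$ gives the Lemma.

Let $k\ge1$ and apply Lemma~\ref{step} with $\tau=\omega^{-1/2}$. Each $Q$ has at most $K$ facets, and $Q$ and its facets satisfy the hypothesis for $k-1$. Using Eq.~(\ref{cone}) and $\vol(Q)\le\vol(P)$, we obtain
\begin{equation}
|I(P)|\le\Big(\frac{\pi}{2\sqrt\omega}\Big)^{m/2}+2m\tau\,\omega^{-(k-1)/4}\,\vol(P)+\tau(m+K\sqrt n)K^{k-1}\omega^{-n/16}.
\end{equation}
Since $\omega^{1/4}\ge2n$ and $n/2\le m\le n$, the first term is at most $\omega^{-n/16}$, while $2m\tau\le\omega^{-1/4}$ and $\tau(m+K\sqrt n)\le K/2$. As $1+K^k/2\le K^k$, Eq.~(\ref{induct}) follows.
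\epf

\subsection{Correlation with the Saddle}

We call a function on $\Omega$ {\it nearly one-signed} if it has the form
\begin{equation}
u(\mbx)=\ell_0(\mbx)+\sum_{j=1}^N\alpha_j\relu(\ell_j(\mbx)),\qquad N\le n^{\sqrt n},
\end{equation}
where the $\ell_j$ are affine, and either at most $n/4$ of the $\alpha_j$ are positive or at most $n/4$ are negative. This class is closed under multiplication by real numbers and addition of constants. It contains the functions $u_j$ of Eq.~(\ref{scrn}) whenever $l_1\le n^{\sqrt n}$.

\begin{coro}\label{saddle}
If $u$ is nearly one-signed and $|\omega|\ge\omega_0$, then
\begin{equation}
\Big|\int_\Omega e^{\ii(\omega S+u)}\Big|\le2|\omega|^{-h/4}.
\end{equation}
\end{coro}

\pf By complex conjugation, we may assume that at most $n/4$ of the $\alpha_j$ are negative. By exchanging $\mby$ and $\mbz$, we may also assume that $\omega>0$. It suffices to bound the integral over $\mby$ for each fixed $\mbz$.

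Let $V\subset\R^n$ be the span of the $\mby$-gradients of those $\ell_j$ with $\alpha_j<0$, so that $\dim V\le n/4$. Slice $[0,1]^n$ by the translates of $V^\perp$. On each slice, the terms with $\alpha_j<0$ are constant, so the phase has the form of Eq.~(\ref{phase}). Almost every non-empty slice has dimension at least $3n/4\ge n/2+h$. The non-empty slices are indexed by a subset of $V$ with diameter at most $\sqrt n$, whose volume is at most $n^{n/8}\le\omega^{n/32}$. (If $V=\{\mathbf 0\}$, there is a single slice.) Integrating Lemma~\ref{iterate} over the slices bounds the integral by
\begin{equation}
\omega^{-h/4}+K^h\omega^{-n/32}.
\end{equation}
Finally, $K\le n^{2\sqrt n}$ gives $K^h\le n^{n/16}\le\omega^{n/64}$, and $\omega^{-n/64}\le\omega^{-h/4}$.
\epf

\section{The Size of Sign Constrained Rectifier Networks with Two Hidden Layers}

We first show that a single second layer node is almost uncorrelated with the labels. We then derive the lower bounds and match them with a construction.

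\subsection{Lower Bound for Binary Classification}

\begin{lem}\label{node}
Let $T$ be either $Y$ or $\cos(\omega_0S)$. Then the following statements hold:
\begin{enumerate}
\item[(i)] $\vol(\X)\ge1/2$, $\int_\Omega\cos^2(\omega_0S)\ge1/2-\eta$, and $|\int_\Omega T|\le\eta$.
\item[(ii)] If $u$ is nearly one-signed, then $|\int_\Omega T\,\relu(u)|\le\eta\max_\Omega\relu(u)$.
\end{enumerate}
\end{lem}

\pf Each of $Y$, $Y^2$, $\cos(\omega_0S)$ and $\cos^2(\omega_0S)$ equals $\chi(\omega_0S)$ for a piecewise smooth $2\pi$-periodic function $\chi$. Direct computation shows that the mean $\hat\chi_0$ is $0$, $2/3$, $0$ and $1/2$ respectively, and that the other Fourier coefficients satisfy $|\hat\chi_j|\le1/|j|$. The Fourier series converges boundedly away from the jumps of $\chi$, and the level sets of $S$ are null, so we may integrate term by term. For nearly one-signed $u$, Corollary~\ref{saddle} with $\omega=j\omega_0$ gives
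\begin{equation}
\Big|\int_\Omega\big(\chi(\omega_0S)-\hat\chi_0\big)e^{\ii u}\Big|\le2(2n)^{-h}\sum_{j\ne0}|j|^{-1-h/4}\le\eta,
\label{periodic}
\end{equation}
where we used $h\ge4$. Taking $u=0$ proves $(i)$.

For $(ii)$, let $U=\max_\Omega u$, which we may assume to be positive. The tent function has the representation $\max(0,1-|s|)=\int_\R e^{\ii\lambda s}p(\lambda)d\lambda$, where $p(\lambda)=(1-\cos\lambda)/(\pi\lambda^2)$ is a probability density. Since $u\le U$ on $\Omega$,
\begin{equation}
\relu(u)=U\max\big(0,1-|u/U-1|\big)=U\int_\R e^{\ii\lambda(u/U-1)}p(\lambda)\,d\lambda .
\end{equation}
Applying Eq.~(\ref{periodic}) to $\lambda(u/U-1)$ for each $\lambda$ proves $(ii)$.
\epf

From $\max(0,1-Yf)\ge1-Yf$ and $\vol(\X)\ge1/2$, every integrable $f$ satisfies
\begin{equation}
H(f)\ge1-2\Big|\int_\Omega Yf\Big|.
\label{hinge}
\end{equation}
Lemma~\ref{node} depends on the largest output of a node. The sign constraints allow us to remove this dependence, which gives the main result.

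\begin{thm}\label{main}
Let $f$ be a two-hidden-layer SCRN with $l_1\le n^{\sqrt n}$, arbitrary weights and arbitrary hidden biases. Then
\begin{equation}
H(f)\ge1-10\,l_2\,(|c|+1)\,n^{1-\sqrt n/64}.
\label{mainbound}
\end{equation}
In particular, if $l_1$, $l_2$ and $|c|$ are at most $n^{\sqrt n/200}$, then $H(f)\ge1-n^{-\sqrt n/200}$.
\end{thm}

\pf Write $f$ as in Eq.~(\ref{scrn}) and let $B=|c|+1$. For $b>0$, define the ramp
\begin{equation}
\mathrm{R}_b(s)\triangleq\frac{\relu(s)-\relu(s-b)}{b}\in[0,1],
\end{equation}
and consider the clipped function $\tilde f=c-B\sum_j\mathrm{R}_B(u_j)$. Since $\tilde f\ge f$, clipping does not increase the loss on $\X_+$. Wherever $\tilde f\ne f$, some ramp equals $1$ and so $\tilde f\le c-B\le-1$. Hence clipping does not increase the loss on $\X_-$ either, and $H(f)\ge H(\tilde f)$.

Fix $u=u_j$ with $U=\max_\Omega u>0$; the other nodes contribute nothing. Let $\theta=\sqrt{\eta/n}$ and $B'=\max(B,\theta U)$. By Lemma~\ref{node}, applied to $u$ and $u-B'$,
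\begin{equation}
\Big|\int_\Omega Y\,\mathrm{R}_{B'}(u)\Big|\le\frac{2\eta U}{B'}\le\frac{2\eta}{\theta}.
\end{equation}
The functions $\mathrm{R}_B(u)$ and $\mathrm{R}_{B'}(u)$ can differ only on $\{0<u<\theta U\}$. Let $\mbx^*$ maximise $u$ on $\Omega$. Because $u$ is concave, the map $\mbx\mapsto(1-\theta)\mbx+\theta\mbx^*$ sends $\Omega\cap\{u>0\}$ into $\Omega\cap\{u\ge\theta U\}$. Thus $\Omega\cap\{0<u<\theta U\}$ has volume at most $1-(1-\theta)^{2n}\le2n\theta$, and
\begin{equation}
\Big|\int_\Omega Y\,\mathrm{R}_B(u)\Big|\le\frac{2\eta}\theta+2n\theta=4\sqrt{n\eta}.
\end{equation}
Summing over the nodes, we have $|\int_\Omega Y\tilde f|\le|c|\eta+4l_2B\sqrt{n\eta}\le5l_2B\sqrt{n\eta}$. Since $\sqrt{n\eta}\le n^{1-\sqrt n/64}$, Eq.~(\ref{mainbound}) follows from Eq.~(\ref{hinge}). The last statement holds for large $n$ because $1/64-2/200>1/200$.
\epf

{\it Remark}: The hinge loss fixes the margin at $1$, so the bound on $c$ is a condition on the relative margin. By rescaling, any two-hidden-layer SCRN with widths at most $n^{\sqrt n/200}$ that separates $\X_+$ from $\X_-$ must satisfy $\min_\X|f|<n^{-\sqrt n/200}\,c$.

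\subsection{Lower Bound with Relaxed Sign Constraints}

When the outputs of the nodes are bounded, the constraint on the output layer is not needed and the constraint on the second layer can be weakened. The bound then applies to regression as well.

\begin{thm}\label{relaxed}
Let $f$ be a two-hidden-layer network with $l_1\le n^{\sqrt n}$ and output weights $a_j$ of arbitrary signs. Suppose that each column of $W_2$ has at most $n/4$ positive entries or at most $n/4$ negative entries. Let $u_j$ be the input of the $j^{th}$ second layer node, and let $\Lambda\triangleq|c|+\sum_j|a_j|\max_\Omega\relu(u_j)$. Then
\begin{equation}
H(f)\ge1-2\Lambda\eta,\qquad\int_\Omega\big(f-\cos(\omega_0S)\big)^2\ge\frac12-(2\Lambda+1)\eta .
\end{equation}
In particular, hinge loss at most $1/2$, or squared error at most $1/4$, requires a width or a parameter of magnitude $n^{\Omega(\sqrt n)}$.
\end{thm}

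\pf Each $u_j$ is nearly one-signed, so Lemma~\ref{node} gives $|\int_\Omega Tf|\le\Lambda\eta$ for both choices of $T$. The two bounds follow from Eq.~(\ref{hinge}) and from $(f-T)^2\ge T^2-2Tf$. If $2n$, the widths and the magnitudes of all parameters are at most $p$, then $\Lambda\le4p^6$, which gives the last statement.
\epf

\subsection{A Matching Construction}

Next, we show that the exponent in Theorem~\ref{main} is optimal up to a constant factor. The construction divides the coordinates into about $2\sqrt n$ blocks and measures the norm of each block with polytopes.

\begin{thm}\label{upper}
There is a two-hidden-layer SCRN $f$ whose widths and parameters are bounded by $n^{O(\sqrt n)}$ such that $Yf\ge1$ on $\X$.
\end{thm}

\pf Divide the coordinates of $\mby$, and separately those of $\mbz$, into a total of $k\le2\lceil\sqrt n\rceil$ blocks $\mbx_1,\dots,\mbx_k$ of size at most $\lceil\sqrt n\rceil$. Then $S=\sum_b\epsilon_b\|\mbx_b\|^2$ with $\epsilon_b=\pm1$. Let $\delta=n^{-7}$, and let $\mathcal E_b$ be a $\delta$-net of the unit sphere of block $b$ with at most $(3/\delta)^{\lceil\sqrt n\rceil}$ points. The function $\nu_b(\mbx)=\max_{\mbe\in\mathcal E_b}\mbe^T\mbx_b$ lies between $(1-\delta)\|\mbx_b\|$ and $\|\mbx_b\|$.

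For a shift $s\in[0,\delta)$, let $G_s=\{s+j\delta:j=0,\dots,n/\delta\}$, and let $t_b(\mbx)$ be $\nu_b(\mbx)$ rounded up to $G_s$. Then $|t_b(\mbx)^2-\|\mbx_b\|^2|\le3n\delta$. Since $3n\delta k\omega_0=o(1)$, the function
\begin{equation}
F_s(\mbx)\triangleq6\cos\Big(\omega_0\sum_b\epsilon_b\,t_b(\mbx)^2\Big)
\end{equation}
satisfies $YF_s\ge2$ on $\X$. Taking mixed differences on the grid, we can write
\begin{equation}
F_s(\mbx)=\sum_{\mathbf t\in G_s^k}c_{\mathbf t}\,\mathbf 1\big[\mbe^T\mbx_b\le t_b\ \text{ for all } b \text{ and all } \mbe\in\mathcal E_b\big],\qquad|c_{\mathbf t}|\le6\cdot2^k.
\end{equation}
To each term with $c_{\mathbf t}>0$, apply the identity
\begin{equation}
\mathbf 1[\ell_1\le0,\dots,\ell_r\le0]=1-\sum_{j=1}^r\mathbf 1[\ell_1\le0,\dots,\ell_{j-1}\le0,\ -\ell_j<0].
\end{equation}
This gives $F_s=c_s-\sum_Pa_P\mathbf 1_P$ with $a_P\ge0$. Each $P$ is described by inequalities $\ell\le0$ or $\ell<0$ with $\ell=\pm(\mbe^T\mbx_b-s-j\delta)$. There is an integer $D=n^{O(\sqrt n)}$, independent of $s$, that bounds the number of terms, $\sum_Pa_P$, $|c_s|$ and the number of triples $(b,\mbe,j)$.

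Let $M=3D^2/\delta$, and replace each $\mathbf 1_P$ by $\relu\big(1-M\sum_\ell\relu(\ell)\big)$, where the sum is over the inequalities of $P$. The result is an SCRN $f_s$ with $|f_s-F_s|\le D$ everywhere. Moreover, $f_s(\mbx)=F_s(\mbx)$ unless
\begin{equation}
|\mbe^T\mbx_b-s-j\delta|\le1/M
\label{near}
\end{equation}
for some triple. Let $f$ be the average of $f_s$ over the $D^2$ multiples $s$ of $\delta/D^2$ in $[0,\delta)$. This is again an SCRN. For a given $\mbx$ and a given triple, at most one of these shifts satisfies Eq.~(\ref{near}). Hence $f_s(\mbx)\ne F_s(\mbx)$ for at most $D$ shifts, and $Yf\ge2-D\cdot D/D^2=1$ on $\X$.
\epf

\section{Sign Constrained Rectifier Networks with Normalised Inputs}

Section 3 relies on the freedom to move along rays inside the domain. We now show that no comparable lower bound holds on a sphere.

\subsection{Simulation of Unconstrained Networks}

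\begin{thm}\label{sphere}
For every $L\ge1$, there is a constant $C_L$ with the following property. Let $f$ be an unconstrained network with $L$ hidden layers, with input dimension and widths at most $m\ge2$, and with parameters of magnitude at most $B\ge1$. Let $0<R\le B$ and $0<\varepsilon<1$. Then there are SCRNs, with widths and parameters bounded by $(mB/\varepsilon)^{C_L}$, that approximate $f$ uniformly to within $\varepsilon$
\begin{enumerate}
\item[(i)] on the sphere $\|\mbx\|=R$, using $L$ hidden layers;
\item[(ii)] on the ball $\|\mbx\|\le R$, using $L+1$ hidden layers.
\end{enumerate}
\end{thm}

\pf Let $p=mB/\varepsilon$, and call a quantity {\it moderate} if its magnitude is at most $p^C$ for some $C$ depending only on $L$. Replace $\relu$ in Eq.~(\ref{net}) by $\sigma(t)=(t+\sqrt{t^2+\delta^2})/2$, which satisfies $|\sigma-\relu|\le\delta/2$, $|\sigma'|\le1$ and $|\sigma''|\le1/(2\delta)$. For a moderate value of $1/\delta$, this changes $f$ by at most $\varepsilon/2$. From now on, $\mbv_k$ denotes the $k^{th}$ layer of the smoothed network. Its norm is moderate.

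Call a function {\it realisable at level $k\ge1$} if, for every $\zeta\in(0,1)$, it is uniformly within $\zeta$ of an SCRN with $k$ hidden layers whose widths and parameters are at most $(p/\zeta)^C$, again with $C$ depending only on $L$. At level $0$, the realisable functions are the affine functions with moderate coefficients. Placing networks side by side shows that realisability is preserved by non-negative combinations with moderately many moderate coefficients, and by adding moderate constants. If $u$ is realisable at level $k-1$, then $-\relu(u)$ is realisable at level $k$.

For $(i)$, we show by induction that $-\|\mbv_k\|^2$ and all affine functions of $\mbv_k$ with moderate coefficients are realisable at level $k$. This holds for $k=0$, since $\|\mbx\|^2$ is constant. Assume it for $\mbv=\mbv_{k-1}$. Then the following functions are realisable at level $k$.

(a) $\phi(\mbe^T\mbv)$, where $\mbe$ is a unit vector and $\phi$ is concave, with moderate values and Lipschitz constant on an interval of moderate length containing the range of $\mbe^T\mbv$. Indeed, a piecewise linear interpolant of $\phi$ is a constant minus a non-negative combination of functions $\relu(\pm(t-t_j))$.

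(b) $\|\mbv\|^2$, because it equals $D-\relu(D-\|\mbv\|^2)$ for a moderate $D\ge\max\|\mbv\|^2$.

(c) $\phi(\mbe_1^T\mbv)$, where $\mbe_1$ is a unit vector and $\phi,\phi',\phi''$ are moderate on such an interval. To see this, choose a moderate $\kappa\ge\max|\phi''|$ and extend $\mbe_1$ to an orthonormal basis. Then
\begin{equation}
\phi(\mbe_1^T\mbv)=\big[\phi(\mbe_1^T\mbv)-\kappa(\mbe_1^T\mbv)^2\big]+\sum_{j\ge2}\big[-\kappa(\mbe_j^T\mbv)^2\big]+\kappa\|\mbv\|^2,
\end{equation}
where the bracketed terms are covered by (a) and the last term by (b).

Each coordinate of $\mbv_k$ has the form $\sigma(\mbw^T\mbv+b)$. By (c), this function, its negative and the negative of its square are realisable at level $k$, which completes the induction. The output is affine in $\mbv_L$, so taking $\zeta=\varepsilon/2$ proves $(i)$.

For $(ii)$, note that (a) uses only the affine part of the induction hypothesis. It shows that $-\|\mbx\|^2$ and the affine functions of $\mbx$ are realisable at level $1$ on the ball. The same induction then runs with all levels increased by one.
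\epf

\subsection{Consequences for Training}

The MM algorithm of \cite{an2017} minimises a regularised hinge loss over SCRNs. Theorem~\ref{main} applies to every network within the stated bounds, including a global minimiser. On the saddle patterns, therefore, neither more training data nor a better optimiser can bring the expected loss of such a network noticeably below $1$.

Theorem~\ref{sphere} gives a simple way to remove this obstacle. Appending the single feature $(2n-\|\mbx\|^2)^{1/2}$ places the patterns on a sphere. Apply part $(i)$, with $\varepsilon=1/2$, to twice the network of Lemma~\ref{easy}. This gives a two-hidden-layer SCRN with polynomial widths and parameters and with zero hinge loss. The same preprocessing works for any bounded data, and it keeps the layerwise convexity that the MM algorithm uses. It guarantees that a small SCRN exists, though not that the algorithm finds it.

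\section{Concluding Remarks}

Sign constraints preserve the universality of two hidden layers, but they can raise the cost of a classifier from polynomial to $n^{\Theta(\sqrt n)}$, even for well separated patterns and under an average loss. One additional input feature, or one additional hidden layer, makes the overhead polynomial. By Theorem~\ref{sphere}, a superpolynomial lower bound for SCRNs with three hidden layers, or with two hidden layers on a sphere, would also be a lower bound for unconstrained two-hidden-layer networks with polynomial weights.

Two questions remain open. We do not know whether Theorem~\ref{main} has an analogue for separators with arbitrarily small relative margin. Nor do we know whether some other problem with a small two-hidden-layer network forces a cost of $2^{\Omega(n)}$.

\end{document}
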